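\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\DReg}{\overline{\mathrm{Reg}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bx}{\bar x}
\newcommand{\bp}{\bar p}

\title{Optimal Regret for Multi-Platform Budget Management\\ with Non-IC Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small An advertiser with a single budget bids for $T$ rounds on $J$ platforms whose auctions need not be incentive compatible, and she learns about her competitors as she goes. Susan, Golrezaei and Schrijvers (2023) proved a regret bound of $O(T^{3/4})$ for this problem with full information, under smoothness and curvature hypotheses. Bounds of order $\sqrt T$ are known for single-item auctions. We determine the optimal regret under the hypotheses of Susan et al. For monotone auction formats, which include VCG, generalized second price and generalized first price, it is $\Theta(JT^{1/3})$, with no logarithmic factor. If the advertiser sees only her own allocations and payments, it is $\widetilde\Theta(JT^{3/5})$. For formats that are not monotone, the full-information regret is $\widetilde\Theta(J\sqrt T)$. Our algorithms never exceed the budget, while our lower bounds apply even to strategies that meet it only in expectation.}

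\section{Introduction}

An advertising campaign usually runs on several platforms and draws on one budget. The platforms sell their slots in different ways, for example through Vickrey--Clarke--Groves (VCG), generalized second price (GSP) or generalized first price (GFP) auctions. When an auction is not incentive compatible (IC), the advertiser has two things to learn. She must find out how strongly to discount her values so that the budget lasts, and how to turn a discounted value into a bid. The two tasks interact, because poor bids distort the spending from which the discount is learned.

Susan, Golrezaei and Schrijvers \cite{SGS} formulated this problem for general auction formats. Their main theorem \cite[Theorem 2]{SGS} gives regret $O(T^{3/4})$ when all competing bids are revealed after each round. It assumes a smooth and strongly convex dual function, Lipschitz expected allocations and payments, and unique best responses. They ask for weaker assumptions, a better bound, and an extension to bandit feedback.

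For a single first price auction and related single-item formats, regret $\widetilde O(\sqrt T)$ is achievable under a budget \cite{Wang23,AFZ,WJ26}. With bandit feedback, the known bounds are $\widetilde O(T^{3/4})$ under a budget \cite{AFZ} and $\widetilde\Theta(T^{2/3})$ without one \cite{BGMMS}. These results assume no curvature. To our knowledge, the exponents $1/2$ and $2/3$ have not been beaten under the hypotheses of \cite{SGS}. We study the following question:

\begin{quote}
What is the smallest regret that a budget-constrained advertiser can guarantee across non-IC auctions under these hypotheses? How does it depend on the auction formats and on the feedback?
\end{quote}

The answer depends on one property of the formats. Call a format \emph{monotone} if, for fixed competing bids, a higher bid never lowers the bidder's allocation or payment. Every format named in \cite{SGS} is monotone.

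\textbf{Main Contributions.}
\textit{Full information: regret $O(JT^{1/3})$.} For monotone formats, we show that a simple pacing algorithm has regret $O(JT^{1/3})$ (Theorem~\ref{thm:full}). It needs only two inequalities on the dual function, both centered at its minimizer, and it does not need to know their constants. The Lipschitz, uniqueness and third-derivative hypotheses are dropped. In particular, if the values have densities bounded above and below, the bound holds uniformly over \emph{all} distributions of competing bids.

\textit{Bandit feedback: regret $\widetilde O(JT^{3/5})$.} Suppose that the advertiser sees only her own allocation and payment, and is not told the auction rules. For monotone formats we obtain regret $\widetilde O(JT^{3/5})$ (Theorem~\ref{thm:bandit}), which is below the full-information bound of \cite{SGS}. This result keeps the Lipschitz and uniqueness hypotheses and drops every hypothesis on the dual function.

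\textit{Matching lower bounds.} Both rates are optimal, even when all hypotheses of \cite{SGS} hold and the budget binds (Theorem~\ref{thm:lower}). Monotonicity is the one structural condition that we add, and it cannot be removed from Theorem~\ref{thm:full}. Without it we prove a lower bound of $\Omega(J\sqrt T)$, which a standard argument matches up to a logarithmic factor (Proposition~\ref{prop:general}).

\section{Other Related Works}

\textbf{Learning to bid with a budget.} Pacing by dual gradient steps comes from Balseiro and Gur \cite{BG}; see also \cite{BLM}. We use their device of letting the algorithm run on after the budget is gone. Dual steps are combined with empirical best responses in \cite{SGS,Wang23,WJ26}, and our full-information algorithm is a modification of these. Aggarwal, Fikioris and Zhao \cite{AFZ} also treat return-on-investment constraints and values correlated with competing bids, which we do not.

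\textbf{Fast rates in resource allocation.} When rewards and consumptions are seen before each decision, curvature of the dual allows logarithmic regret \cite{Ma,Lyu}. In that setting Gao et al.\ \cite{Gao} obtained $O(T^{1/3})$ with first-order methods. There is no best response to learn in those problems, and learning it is what forces the rate $T^{1/3}$ here. Chen et al.\ \cite{Chen} allow an unobserved external factor, and obtain constant regret for finite supports when the fluid linear program has a unique nondegenerate solution. Our control of total spending uses summation by parts, as in the analysis of averaged stochastic approximation \cite{PJ}.

\textbf{Fast rates for bidding without a budget.} Achddou, Capp\'e and Garivier \cite{ACG} obtain regret $T^{1/3+\epsilon}$ in first price auctions with a fixed unknown mean value, under a local condition on the utility. They use the small variance of local increments of the empirical distribution, and so do we. The peeling argument in Lemma~\ref{lem:max} is familiar from cube-root asymptotics \cite{KP}. Kumar, Schneider and Sivan \cite{KSS} obtain logarithmic regret with finitely many bids and a known value distribution.

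\textbf{Bandits with shape constraints.} Our bandit algorithm uses the three-point search of Agarwal et al.\ \cite{AFHKR} and an adaptive partition of the contexts, as in \cite{Slivkins}. It also uses a change of variable in the spirit of quantile space \cite{BR}. Here the change of variable is itself unknown, and the utility need not be concave in the bid. The exponent $3/5$ also appears in contextual pricing with twice differentiable demand and strongly unimodal revenue \cite{WC,Fan}.

\section{Model}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$ and $y^-=(-y)^+$. We use the model of \cite{SGS}, scaled so that values, bids and payments lie in $[0,1]$. To display the dependence on $J$, we measure the budget and the dual function per auction. Thus the per-round budget of \cite{SGS} is our $\rho J$.

\subsection{Offline Setting}

\textbf{Auction rules.} On platform $j\in[J]$, let $d$ denote the competing bids, together with any randomness used to break ties. A bid $b\in[0,1]$ receives the allocation $x_j(b,d)\in[0,1]$ and pays $p_j(b,d)\in[0,1]$. These functions are measurable, and $p_j(0,d)=0$. The competing bids have distribution $F_j$, and we put
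\[
\bx_j(b)=\E_{d\sim F_j}[x_j(b,d)],\qquad \bp_j(b)=\E_{d\sim F_j}[p_j(b,d)].
\]
The advertiser's value is $v_j\sim V_j$, and her expected utility is $v_j\bx_j(b)-\bp_j(b)$.

\begin{definition}
Format $j$ is \emph{monotone} if $x_j(\cdot,d)$ and $p_j(\cdot,d)$ are nondecreasing for every $d$.
\end{definition}

Consider a position auction with click-through rates $\alpha_1\ge\alpha_2\ge\cdots$ and ordered competing bids $d_{(1)}\ge d_{(2)}\ge\cdots$. Slot $i$ costs $\alpha_ib$ under GFP, $\alpha_id_{(i)}$ under GSP, and $\sum_{k\ge i}(\alpha_k-\alpha_{k+1})d_{(k)}$ under VCG. A higher bid never gives a worse slot, so all three formats are monotone.

\subsection{Online/Repeated Setting}

In round $t\in[T]$ the advertiser sees her values $(v_{j,t})_j$, submits bids $(b_{j,t})_j$, and faces competing bids $(d_{j,t})_j$. Rounds are i.i.d., and the vector of values is independent of the vector of competing bids. Correlation among competitors and across platforms is allowed. The distributions are unknown. The total budget is $\rho JT$, where $\rho\in(0,1]$.

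With \emph{full information}, she knows the formats and sees every $d_{j,t}$ after the round. With \emph{bandit feedback}, she sees only her allocation and payment on each platform. The benchmark and regret of \cite{SGS} are
\begin{align*}
\OPT&=\sup\Big\{\sum_{j,t}\big(v_{j,t}\bx_j(b'_{j,t})-\bp_j(b'_{j,t})\big)\ :\ b'\in[0,1]^{J\times T},\ \sum_{j,t}\bp_j(b'_{j,t})\le\rho JT\Big\},\\
\Reg&=\E[\OPT]-\E\sum_{j,t}\big(v_{j,t}\bx_j(b_{j,t})-\bp_j(b_{j,t})\big).
\end{align*}

\section{Structure of the Offline Solution}

In this section we recall the dual problem and isolate the two properties that our algorithms use.

\begin{definition}
For $w\ge0$, let $u_j(w)=\max_{b\in[0,1]}\{w\bx_j(b)-\bp_j(b)\}$. A maximizer is a \emph{best response} to $w$. The \emph{gap} of a bid $b$ is $\Delta_j(w,b)=u_j(w)-w\bx_j(b)+\bp_j(b)$.
\end{definition}

As in \cite{SGS}, we assume that best responses exist, and we fix a measurable choice $\sigma_j(w)$. Value pacing with multiplier $\mu\ge0$ bids $\sigma_j(v_j/(1+\mu))$. The dual function and the expenditure are
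\[
\Gamma(\mu)=\mu\rho+\frac1J\sum_j\E\Big[(1+\mu)\,u_j\Big(\frac{v_j}{1+\mu}\Big)\Big],\qquad
G(\mu)=\frac1J\sum_j\E\Big[\bp_j\Big(\sigma_j\Big(\frac{v_j}{1+\mu}\Big)\Big)\Big].
\]
The function $\Gamma$ is convex, and $\rho-G(\mu)$ is a subgradient at $\mu$. Since $u_j\ge0$, we have $\bp_j(\sigma_j(w))\le w$, so $G(\mu)\le1/(1+\mu)$. Hence $\Gamma$ attains its minimum $\Gamma^*\le\Gamma(0)\le1$, and every minimizer $\mu^*$ lies in $[0,1/\rho-1]$. Weak duality gives $\E[\OPT]\le JT\Gamma^*$, so
\[
\Reg\le\DReg:=JT\Gamma^*-\E\sum_{j,t}\big(v_{j,t}\bx_j(b_{j,t})-\bp_j(b_{j,t})\big).
\]
All our upper bounds hold for $\DReg$.

The hypotheses of \cite[Theorem 2]{SGS} are as follows.
\begin{itemize}
\item[(H1)] $\Gamma$ is strongly convex and has three bounded derivatives on $[0,1/\rho]$, the range of multipliers that their algorithm uses.
\item[(H2)] Each $\bx_j$ and $\bp_j$ is $L$-Lipschitz. We take $L\ge1$.
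\item[(H3)] The best response is unique for every $w\in(0,\infty)$, the range specified in \cite[Section 4]{SGS}, and it is continuously differentiable almost everywhere.
\end{itemize}
Their Lemma 3, on which that theorem relies, has one more hypothesis.
\begin{itemize}
\item[(H4)] For each value $v$, the utility $v\bx_j(b)-\bp_j(b)$ is strongly concave in $b$.
\end{itemize}
With full information we replace all four by the following condition. Put $\bar\mu=2/\rho$.

\begin{assumption}\label{as:dual}
There are a minimizer $\mu^*$ of $\Gamma$ and constants $\lambda,K>0$ such that
\begin{align}
\Gamma(\mu)-\Gamma^*&\ge\lambda(\mu-\mu^*)^2&&\text{for }0\le\mu\le\bar\mu,\label{eq:growth}\\
|G(\mu)-G(\mu^*)|&\le K|\mu-\mu^*|&&\text{for }\mu\ge0.\label{eq:calm}
\end{align}
\end{assumption}

The next proposition is proved in Section~\ref{app:suff}. Its second part places no restriction on the formats or on the competing bids.

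\begin{proposition}\label{prop:suff}
Assumption~\ref{as:dual} holds in each of the following cases.
\begin{itemize}
\item[(a)] (H1)--(H3) hold, with $\lambda_0\le\Gamma''\le K_0$ on $[0,1/\rho]$. We may take $\lambda=\lambda_0\rho/4$ and $K=\max\{K_0,1\}$.
\item[(b)] Each $V_j$ has a density on $[0,1]$ that lies between $f_{\min}>0$ and $f_{\max}$. We may take $\lambda=f_{\min}\rho^2/16$ and $K=f_{\max}$.
\end{itemize}
\end{proposition}

With bandit feedback we use a different property: unique best responses make the utility concave after a change of variable.

\begin{lemma}\label{lem:concave}
Suppose that $\bx_j$ and $\bp_j$ are continuous and nondecreasing, and that the best response is unique for every $w>0$. Let $s(b)=\bx_j(b)+\bp_j(b)$. For each $c\in[0,1]$ there is a concave $1$-Lipschitz function $\phi$ on $[s(0),s(1)]$ such that $c\bx_j(b)-\bp_j(b)=\phi(s(b))$ for all $b$.
\end{lemma}

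\begin{proof}
Both summands of $s$ are nondecreasing, so $\bx_j=X\circ s$ for a nondecreasing $1$-Lipschitz function $X$ on $[s(0),s(1)]$. The utility at value $w$ is $(1+w)X(s)-s$.

Suppose that $X$ is not concave. Then its concave envelope exceeds it on a maximal open interval $(s_1,s_2)$. The envelope is affine there, with some slope $a\in[0,1]$, and it agrees with $X$ at $s_1$ and $s_2$. If $a$ were $0$ or $1$, then $X$ would itself be affine on this interval. So $a=1/(1+w)$ for some $w>0$. Both $s_1$ and $s_2$ then maximize $(1+w)X(s)-s$, contradicting uniqueness. Hence $X$ is concave, and $\phi(s)=(1+c)X(s)-s$ is concave with slopes in $[-1,c]$.
\end{proof}

\section{Online Optimal Bidding Strategies Across Auctions}

Our strategies share the pacing loop in Algorithm~\ref{alg:pace}. They differ in their step sizes and bidding rules. A round costs at most $J$, so the loop never exceeds the budget.

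\begin{algorithm}[ht]
\caption{Value pacing with a given bidding rule}\label{alg:pace}
\begin{algorithmic}[1]
\State Input: budget $\rho JT$, step sizes $\epsilon_t\in(0,1]$, and a bidding rule. Set $\mu_1=0$.
\For{$t=1,\dots,T$}
\State Observe the values $(v_{j,t})_j$.
\State If $\mu_t>\bar\mu$ or the remaining budget is below $J$, bid $0$ everywhere. Otherwise use the rule.
\State Let $P_t=\frac1J\sum_jp_j(b_{j,t},d_{j,t})$ and set $\mu_{t+1}=\big(\mu_t+\epsilon_t(P_t-\rho)\big)^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Full Information}

For $t\ge2$, let $\hat x_{j,t}(b)$ and $\hat p_{j,t}(b)$ be the averages of $x_j(b,d_{j,s})$ and $p_j(b,d_{j,s})$ over $s<t$. The \emph{offset rule} bids $0$ in round $1$. Afterwards it bids a point that maximizes, to within $1/t$,
\begin{equation}\label{eq:rule}
v_{j,t}\,\hat x_{j,t}(b)-(1+\mu_t+\delta_t)\,\hat p_{j,t}(b),\qquad\text{where }\delta_t=t^{-1/3}.
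\end{equation}
The offset $\delta_t$ is a small extra charge on spending. It guards against sampling errors that favor high bids, while condition \eqref{eq:calm} controls those that favor low bids.

\begin{theorem}\label{thm:full}
Suppose that the formats are monotone and that Assumption~\ref{as:dual} holds. With full information, Algorithm~\ref{alg:pace} with the offset rule and $\epsilon_t=t^{-2/3}$ satisfies
\[
\Reg\le\DReg\le C\,J\,T^{1/3},
\]
where $C$ depends only on $\rho$, $\lambda$ and $K$.
\end{theorem}

\begin{proof}[Proof outline]
In a monotone format, two bids with similar expected outcomes have similar sampling errors. Condition \eqref{eq:calm} limits how far below the optimal payment a nearly optimal bid can fall. These facts bound the Lagrangian loss in round $t$ by $\frac\lambda2(\mu_t-\mu^*)^2$ plus a term of mean $O(t^{-2/3})$. Condition \eqref{eq:growth} absorbs the first term and gives $\E(\mu_t-\mu^*)^2=O(t^{-2/3})$. Summation by parts then shows that overspending and unused budget each cost $O(T^{1/3})$ per platform. The full proof is in Section~\ref{app:full}.
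\end{proof}

For arbitrary formats, the usual primal-dual argument (as in \cite{Wang23}) gives the following bound. We claim no novelty for it, and include it to show that Theorem~\ref{thm:lower}(c) is nearly tight. The proof is in Section~\ref{app:pace}.

\begin{proposition}\label{prop:general}
Assume (H2) and full information. Run Algorithm~\ref{alg:pace} with $\epsilon_t=T^{-1/2}$, maximizing \eqref{eq:rule} with $\delta_t=0$ over a uniform grid of $\lceil LT\rceil+1$ bids. Then $\DReg=O\big(\rho^{-2}J\sqrt{T\log(2LT)}\big)$.
\end{proposition}

\subsection{Bandit Feedback}

The \emph{cell rule} treats each platform separately. It maintains a partition of $[0,1]$ into dyadic intervals, called cells, which initially have length $2^{-\lceil\frac15\log_2T\rceil}$. Each cell runs its own copy of \textsc{Search} (Algorithm~\ref{alg:search}).

When the rule is used in round $t$, it \emph{visits} the cell containing the paced value $v_{j,t}/(1+\mu_t)$. That cell's copy supplies the bid and receives the feedback. After $\lceil T^{3/5}/\eta\rceil$ visits, a cell of length $\eta$ is replaced by its two halves, which start fresh copies.

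\begin{algorithm}[ht]
\caption{The search run by a cell with center $c$}\label{alg:search}
\textsc{Test}$(b,\alpha)$. Bid $b$ on the next $\lceil8\alpha^{-2}\log T\rceil$ visits. Let $\hat x$ and $\hat p$ be the average allocation and payment. Return $\hat s=\hat x+\hat p$ and $\hat r=c\hat x-\hat p$.

\medskip
\textsc{Evaluate}$(z,\gamma)$. Set $\alpha_0=\gamma/8$ and $[b^-,b^+]=[0,1]$. Repeat $\lceil\log_2(2L/\alpha_0)\rceil$ times:
\begin{enumerate}
\item Let $b=(b^-+b^+)/2$. Run \textsc{Test}$(b,\alpha)$ for $\alpha=1,\frac12,\dots,\alpha_0$, stopping as soon as $|\hat s-z|>\alpha$.
\item If the last $\hat s$ is below $z$, set $b^-=b$. Otherwise set $b^+=b$.
\end{enumerate}
Then run \textsc{Test}$(b^-,\alpha_0)$ and return $\hat r-|\hat s-z|$.

\medskip
\textsc{Search}. Set $[z_0,z_4]=[0,2]$ and $\gamma=1$. Repeat:
\begin{enumerate}
\item For $i=1,2,3$, let $z_i=z_0+i(z_4-z_0)/4$ and $y_i=\textsc{Evaluate}(z_i,\gamma)$.
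\item If $y_1<\max_iy_i-3\gamma$, set $z_0=z_1$ and $\gamma=1$. Otherwise, if $y_3<\max_iy_i-3\gamma$, set $z_4=z_3$ and $\gamma=1$. If neither holds, halve $\gamma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
Suppose that each $\bx_j$ and $\bp_j$ is nondecreasing and $L$-Lipschitz, and that best responses are unique for every $w>0$. With bandit feedback and $T\ge2$, Algorithm~\ref{alg:pace} with the cell rule and $\epsilon_t=T^{-1/2}$ satisfies
\[
\Reg\le\DReg\le C\rho^{-2}J\,T^{3/5}\log^{5/2}(2LT),
\]
where $C$ is an absolute constant. The value distributions are arbitrary.
\end{theorem}

\begin{proof}[Proof outline]
\textsc{Evaluate} inverts the unknown change of variable in Lemma~\ref{lem:concave}, so \textsc{Search} optimizes a concave function. It loses $\widetilde O(\sqrt n)$ in $n$ visits, and there are $O(T^{1/5})$ cells. Rounding a paced value to the center of its cell costs a second difference of the convex function $u_j$. These second differences telescope over cells of equal length. The full proof is in Section~\ref{app:bandit}.
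\end{proof}

\section{Lower Bounds}

One construction shows that all three upper bounds have the right exponent and the right dependence on $J$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\rho,c,T_0>0$ with the following property. For every $J\ge1$, $T\ge T_0$ and each case below, there is a finite family of instances with budget $\rho JT$ that satisfy (H1)--(H4) with absolute constants and have $\mu^*>0$. Every strategy that meets the budget in expectation throughout the family has, on some member,
\begin{itemize}
\item[(a)] $\Reg\ge cJT^{1/3}$, with first price auctions and full information;
\item[(b)] $\Reg\ge cJT^{3/5}$, with first price auctions and bandit feedback;
\item[(c)] $\Reg\ge cJT^{1/2}$, with a non-monotone format and full information.
\end{itemize}
This holds even if the strategy knows the formats and the value distributions.
\end{theorem}

\begin{proof}[Proof outline]
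We perturb the expected allocation by bumps of width about $h$, height about $h^2$, and unknown signs. Not knowing the signs costs order $h^2$ per auction. One round gives information of order $h^3$, $h^5$ and $h^4$ about a typical sign in the three cases, and this determines $h$. The full proof is in Section~\ref{app:lower}.
\end{proof}

Neither inequality of Assumption~\ref{as:dual} can be deleted from Theorem~\ref{thm:full}. If $\rho=1$, the budget is vacuous and \eqref{eq:growth} holds with $\lambda=1/6$, because $G(\mu)\le1/(1+\mu)$. Yet first price bidding without a budget has worst-case regret $\Omega(\sqrt T)$, even with full information \cite{HZW}.

For the other inequality, take one first price auction in which ties are won. Let $v=1$ and $\rho=1/4$, and let the competing bid be uniform on $\{1/2,1\}$. Then \eqref{eq:calm} holds with $\mu^*=K=1/2$, and $\OPT=T/4$. A strategy that never exceeds the budget earns at most $\frac12\min\{B,T/2\}$, where $B\sim\mathrm{Bin}(T,1/2)$ counts the low competing bids. Its regret is therefore $\Omega(\sqrt T)$.

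\section{Conclusion and Future Directions}

For monotone formats, the hypotheses of \cite{SGS} fall into two groups, each of which suffices for a faster rate. Conditions on the dual give regret $T^{1/3}$ with full information. Lipschitz outcomes and unique best responses give regret $T^{3/5}$, up to logarithmic factors, with bandit feedback. Imposing both groups improves neither exponent.

Several questions remain. The bandit bounds differ by a factor of $\log^{5/2}T$, and we have not optimized the dependence on $\rho$, $\lambda$ and $K$. We also do not know the optimal rates when only the winning bids are revealed, or when values are correlated with competing bids.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:suff}}\label{app:suff}

Write $\xi=\mu-\mu^*$.

\textbf{Part (a).} A unique maximizer of a jointly continuous function over $[0,1]$ depends continuously on the parameter. So $\sigma_j$ is continuous on $(0,\infty)$, $G$ is continuous, and $\Gamma'=\rho-G$. For $\mu\le1/\rho$ this gives $|G(\mu)-G(\mu^*)|\le K_0|\xi|$ and $\Gamma(\mu)-\Gamma^*\ge\lambda_0\xi^2/2$.

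For $\mu>1/\rho$ we have $\xi\ge1$, so $|G(\mu)-G(\mu^*)|\le1\le\xi$. If also $\mu\le\bar\mu$, convexity gives
\[
\Gamma(\mu)-\Gamma^*\ge\xi\big(\Gamma(\mu^*+1)-\Gamma^*\big)\ge\lambda_0\xi/2\ge\lambda_0\rho\,\xi^2/4 .
\]

\textbf{Part (b).} Fix $j$. Let $f_j$ be the density of $V_j$, and let $G_j$ be the $j$th expectation in the definition of $G$. The function $\pi(w)=\bp_j(\sigma_j(w))$ is nondecreasing on $(0,1]$, as one sees by adding the optimality inequalities for $\bx_j-\bp_j/w$ at two values of $w$. Also $\pi(w)\le w$.

For $y\in[0,1]$, let $\omega(y)=\inf\{w\in(0,1]:\pi(w)>y\}$, with $\omega(y)=1$ if the set is empty. Then $y\le\omega(y)\le1$, and
\[
G_j(\mu)=\int_0^1\Prob\big(v_j>(1+\mu)\omega(y)\big)\,dy .
\]
By Fubini's theorem $G_j$ is absolutely continuous, and almost everywhere
\[
-G_j'(\mu)=\int_0^1\omega(y)f_j\big((1+\mu)\omega(y)\big)\,dy\le f_{\max}.
\]
This proves \eqref{eq:calm} and shows that $\Gamma'=\rho-G$.

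The set of $y$ with $(1+\mu)\omega(y)<1$ has measure at least $G_j(\mu)$, and the last integrand is at least $f_{\min}y$ on it. Thus $-G_j'\ge f_{\min}G_j^2/2$. By Jensen's inequality, $-G'\ge f_{\min}G^2/2$.

If $\mu<\mu^*$, then $\Gamma'(\mu^*)=0$ and $G\ge\rho$ on $[\mu,\mu^*]$, so $-\Gamma'(\mu)\ge f_{\min}\rho^2|\xi|/2$. If $\mu^*<\mu\le\bar\mu$ and $G(\mu)\ge\rho/2$, then $\Gamma'(\mu)\ge f_{\min}\rho^2\xi/8$. If $\mu^*<\mu\le\bar\mu$ and $G(\mu)<\rho/2$, then $\Gamma'(\mu)\ge\rho/2\ge\rho^2\xi/4$. Since $f_{\min}\le1$, integrating gives \eqref{eq:growth}. \qed

\subsection{The Pacing Loop and the Proof of Proposition~\ref{prop:general}}\label{app:pace}

In Sections~\ref{app:pace}--\ref{app:bandit}, all random variables refer to the \emph{relaxed run}, which is Algorithm~\ref{alg:pace} without the test on the remaining budget. The multiplier rises by at most $1$ in a round and falls whenever it exceeds $\bar\mu$. Hence $0\le\mu_t\le M:=\bar\mu+1$.

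Let $N$ be the number of rounds that begin with remaining budget below $J$. These are the last $N$ rounds, and the actual and relaxed runs agree before them. In each of them the actual run earns at least $0$ and the relaxed run earns at most $J$. With $Y_t=\sum_{s\le t}(P_s-\rho)$, we have
\begin{equation}\label{eq:N}
N\ge n\iff Y_{T-n}>\rho n-1\qquad(n\in[T]).
\end{equation}

Let $W_t$ and $S_t$ be the expected utility and payment per auction in round $t$, conditional on the first $t-1$ rounds. Put $\Lambda_t=W_t+\mu_t(\rho-S_t)$. Since $\E[\mu_tS_t]=\E[\mu_tP_t]$,
\begin{equation}\label{eq:decomp}
\DReg/J\le\E N+\sum_t\E[\Gamma^*-\Lambda_t]+\E\sum_t\mu_t(\rho-P_t).
\end{equation}
If $\mu_t>\bar\mu$, then $\Lambda_t\ge\mu_t\rho\ge\Gamma^*+1$, and we set $g_t=0$. Otherwise
\begin{equation}\label{eq:gt}
\Lambda_t=\Gamma(\mu_t)-g_t,\qquad g_t:=\frac{1+\mu_t}{J}\sum_j\E\Big[\Delta_j\Big(\frac{v_{j,t}}{1+\mu_t},b_{j,t}\Big)\,\Big|\,\text{rounds }1,\dots,t-1\Big].
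\end{equation}
The update rule implies, for every $\mu\ge0$,
\begin{align}
P_t-\rho&\le(\mu_{t+1}-\mu_t)/\epsilon_t,\label{eq:up1}\\
(\mu_{t+1}-\mu)^2&\le(\mu_t-\mu)^2-2\epsilon_t(\mu_t-\mu)(\rho-P_t)+\epsilon_t^2.\label{eq:up2}
\end{align}

Now let $\epsilon_t=T^{-1/2}$. By \eqref{eq:up1}, $Y_t\le M\sqrt T$, so $N\le(M\sqrt T+1)/\rho$ by \eqref{eq:N}. Summing \eqref{eq:up2} with $\mu=0$ gives $\sum_t\mu_t(\rho-P_t)\le\sqrt T/2$. As $M\le3/\rho$, every bidding rule satisfies
\begin{equation}\label{eq:const}
\DReg/J\le\sum_t\E g_t+5\sqrt T/\rho^2 .
\end{equation}

For the rule in Proposition~\ref{prop:general}, the gap on platform $j$ in round $t\ge2$ is at most $2/T+2\max|\hat x_{j,t}-\bx_j|+2\max|\hat p_{j,t}-\bp_j|$, where the maxima run over the grid. By Hoeffding's inequality and a union bound, its mean is $O(\sqrt{\log(2LT)/t})$. Substituting in \eqref{eq:const} proves the proposition. \qed

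\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

Here $C_1,C_2,\dots$ depend only on $\rho$, $\lambda$ and $K$. Write $\xi_t=\mu_t-\mu^*$, and note that $\epsilon_t=\delta_t^2$. We use Lemma~\ref{lem:max}, which is stated and proved at the end of this section.

\textbf{Step 1: bounding the sampling error locally.} Fix a round $t\ge2$, a platform and a value $v$, and drop the subscripts $j$ and $t$. For $\nu\ge0$ define
\[
f_\nu(b)=v\bx(b)-(1+\nu)\bp(b),\qquad b_\nu=\sigma\Big(\frac v{1+\nu}\Big),\qquad q(\nu)=\bp(b_\nu).
\]
The bid $b_\nu$ maximizes $f_\nu$. Adding the optimality inequalities for two multipliers shows that $q$ is nonincreasing. Let $\hat f_\nu$ be $f_\nu$ with $\hat x,\hat p$ in place of $\bx,\bp$. Put
\[
D(b,b')=v|\bx(b)-\bx(b')|+|\bp(b)-\bp(b')|,\qquad A=\bar\mu+2,\qquad\kappa=\delta/A\le1/4 .
\]
Apply Lemma~\ref{lem:max} at the nonrandom bid $b_{\mu^*}$ with $n=t-1$, first to $vx(\cdot,d)$ with parameter $\kappa$, and then to $p(\cdot,d)$ with parameter $\kappa/A$. Call the two suprema $R_1$ and $R_2$, and let $R=R_1+AR_2\ge0$. Simultaneously for all $b$ and all $\nu\in[0,A-1]$,
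\begin{equation}\label{eq:noise}
\big|(\hat f_\nu-f_\nu)(b)-(\hat f_\nu-f_\nu)(b_{\mu^*})\big|\le\kappa D(b,b_{\mu^*})+R,\qquad\E R\le\frac{C_1}{t\delta}=C_1\delta^2 .
\end{equation}
Because the bound is simultaneous, it applies to a multiplier that depends on the sample.

\textbf{Step 2: bounding the loss of one bid.} Suppose that $\mu=\mu_t\le\bar\mu$. Let $\hat b$ be the bid of the offset rule, and put
\[
g=f_\mu(b_\mu)-f_\mu(\hat b)\ge0,\qquad y=\bp(\hat b)-q(\mu).
\]
We have $f_{\mu+\delta}(b_\mu)-f_{\mu+\delta}(\hat b)=g+\delta y$, whereas $\hat f_{\mu+\delta}(b_\mu)-\hat f_{\mu+\delta}(\hat b)\le1/t$. Using \eqref{eq:noise} at $\hat b$ and at $b_\mu$, and the triangle inequality for $D$, we get
\[
g+\delta y\le\kappa D(\hat b,b_\mu)+2\kappa D(b_\mu,b_{\mu^*})+2R+1/t .
\]
Since $v(\bx(\hat b)-\bx(b_\mu))=(1+\mu)y-g$, we have $D(\hat b,b_\mu)\le g+A|y|$. By optimality of $b_\mu$ and $b_{\mu^*}$,
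\[
(1+\mu)\big(q(\mu)-q(\mu^*)\big)\le v\big(\bx(b_\mu)-\bx(b_{\mu^*})\big)\le(1+\mu^*)\big(q(\mu)-q(\mu^*)\big),
\]
so $D(b_\mu,b_{\mu^*})\le A|q(\mu)-q(\mu^*)|$. As $\kappa A=\delta$ and $|y|-y=2y^-$, it follows that
\begin{equation}\label{eq:g1}
\tfrac34g\le2\delta y^-+2\delta|q(\mu)-q(\mu^*)|+2R+1/t .
\end{equation}
To bound $y^-$, compare $\hat b$ with $b_{\mu+4\delta}$:
\[
f_\mu(b_\mu)-g-4\delta\big(q(\mu)+y\big)=f_{\mu+4\delta}(\hat b)\le f_{\mu+4\delta}(b_{\mu+4\delta})\le f_\mu(b_\mu)-4\delta q(\mu+4\delta).
\]
Thus $-4\delta y\le g+4\delta(q(\mu)-q(\mu+4\delta))$. The right side is nonnegative, so it also bounds $4\delta y^-$. Substituting in \eqref{eq:g1} gives
\begin{equation}\label{eq:g2}
g\le8\delta\big(q(\mu)-q(\mu+4\delta)\big)+8\delta|q(\mu)-q(\mu^*)|+8R+4/t .
\end{equation}

\textbf{Step 3: averaging over values and platforms.} The current values are independent of the past. Average \eqref{eq:g2} over $v\sim V_j$ and over $j$, and let $\bar R_t$ be the average of $R$. The left side becomes $g_t$. The differences $q(\mu)-q(\mu^*)$ are all nonnegative or all nonpositive, so their absolute values average to $|G(\mu)-G(\mu^*)|$. By \eqref{eq:calm},
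\[
g_t\le8K\delta_t\big(3|\xi_t|+4\delta_t\big)+8\bar R_t+\frac4t
\le\frac\lambda2\xi_t^2+\Big(\frac{288K^2}\lambda+32K\Big)\delta_t^2+8\bar R_t+\frac4t .
\]
Also $g_1\le1$. Let $c=\min\{\lambda/2,M^{-2}\}\le1/9$. By \eqref{eq:gt} and \eqref{eq:growth}, there are random variables $e_t\ge0$ with
\begin{equation}\label{eq:key}
\Lambda_t-\Gamma^*\ge c\,\xi_t^2-e_t,\qquad\E e_t\le C_2\epsilon_t .
\end{equation}
This also holds when $\mu_t>\bar\mu$, because then $\Lambda_t-\Gamma^*\ge1\ge\xi_t^2/M^2$. In particular, the middle term of \eqref{eq:decomp} is at most $C_2\sum_t\epsilon_t\le3C_2T^{1/3}$.

\textbf{Step 4: convergence of the multiplier.} The definition of $\Gamma$ gives $W_t+\mu^*(\rho-S_t)\le\Gamma^*$. Therefore $\xi_t(\rho-S_t)\ge\Lambda_t-\Gamma^*$. Let $a_t=\E\xi_t^2$. By \eqref{eq:up2} with $\mu=\mu^*$ and by \eqref{eq:key},
\[
a_{t+1}\le(1-2c\epsilon_t)a_t+(2C_2+1)\epsilon_t^2 .
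\]
Put $t_0=\lceil c^{-3}\rceil$ and $C_3=\max\{M^2t_0^{2/3},(2C_2+1)/c\}$. We claim that $a_t\le C_3\epsilon_t$ for all $t\le T+1$. For $t\le t_0$ this follows from $a_t\le M^2$. For $t\ge t_0$ we have $\epsilon_t-\epsilon_{t+1}\le t^{-5/3}\le c\epsilon_t^2$. By induction, $a_{t+1}\le C_3(\epsilon_t-c\epsilon_t^2)\le C_3\epsilon_{t+1}$.

\textbf{Step 5: the cost of unused budget.} Let $\|\cdot\|$ be the $L^2$ norm, and suppose that $\|\zeta_s\|\le Bs^{-1/3}$ for all $s$. Summation by parts and $s^{2/3}-(s-1)^{2/3}\le s^{-1/3}$ give
\begin{equation}\label{eq:abel}
\Big\|\sum_{s\le t}\frac{\zeta_{s+1}-\zeta_s}{\epsilon_s}\Big\|
=\Big\|t^{2/3}\zeta_{t+1}-\sum_{s\le t}\big(s^{2/3}-(s-1)^{2/3}\big)\zeta_s\Big\|\le4Bt^{1/3}.
\end{equation}
Take $\zeta_s=\mu_s^2-(\mu^*)^2$, for which Step 4 allows $B=2M\sqrt{C_3}$. By \eqref{eq:up2} with $\mu=0$,
\[
\E\sum_t\mu_t(\rho-P_t)\le\E\sum_t\frac{\zeta_t-\zeta_{t+1}}{2\epsilon_t}+\sum_t\frac{\epsilon_t}2\le C_4T^{1/3}.
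\]

\textbf{Step 6: the cost of stopping early.} By \eqref{eq:up1} and \eqref{eq:abel} with $\zeta_s=\xi_s$, we have $\E[(Y_t^+)^2]\le16C_3T^{2/3}$ for every $t\le T$. Let $n_0=\lceil2T^{1/3}/\rho\rceil$. For $n>n_0$ we have $\rho n-1\ge\rho n/2$. So \eqref{eq:N} and Markov's inequality give
\[
\E N=\sum_{n\ge1}\Prob(N\ge n)\le n_0+\sum_{n>n_0}\frac{64C_3T^{2/3}}{\rho^2n^2}\le C_5T^{1/3}.
\]
Steps 3, 5 and 6 bound the three terms of \eqref{eq:decomp}, which proves the theorem. \qed

\begin{lemma}\label{lem:max}
Let $H_1,\dots,H_n$ be i.i.d.\ random nondecreasing functions from $[0,1]$ to $[0,1]$. Let $h=\E H_1$ and $E=\frac1n\sum_iH_i-h$. For every $b_0\in[0,1]$ and $\kappa\in(0,1]$,
\[
\E\sup_b\Big\{|E(b)-E(b_0)|-\kappa|h(b)-h(b_0)|\Big\}\le\frac C{n\kappa},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The suprema over $b\ge b_0$ and over $b\le b_0$ are nonnegative, and reflection turns the second into the first. So consider $b\ge b_0$. Subtracting $H_i(b_0)$, we may assume that $H_i(b_0)=0$. By monotonicity, we may restrict $b$ to the countable set of rationals, endpoints and discontinuities of $h$.

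Let $U_i$ be independent uniform variables, independent of the $H_i$. By Jensen's inequality, replacing $H_i(b)$ by $\mathbf 1\{U_i\le H_i(b)\}$ can only increase the expected supremum. These events are nested in $b$ and have probabilities $h(b)$, so they have the same joint law as the events $\{U_i\le h(b)\}$. It thus suffices to bound the mean of
\[
\sup_{s\in[0,1]}\big\{|Q(s)|-\kappa s\big\},\qquad Q(s)=\frac1n\sum_i\mathbf 1\{U_i\le s\}-s .
\]

The process $Q(s)/(1-s)$ is a martingale on $[0,1)$, and $\E Q(s)^4\le3s^2/n^2+s/n^3$. Let $Q^*(s)$ be the supremum of $|Q|$ on $[0,\min\{s,1\}]$. Doob's $L^4$ inequality on $[0,1/2]$, together with the symmetry $s\mapsto1-s$, gives $\E Q^*(s)^4\le C's^2/n^2$ for all $s\ge1/n$.

Put $s_k=2^k/(n\kappa^2)$. The supremum is at most $Q^*(s_0)+\sum_{k\ge1}(Q^*(s_k)-\kappa s_{k-1})^+$. Since $(y-a)^+\le y^4/a^3$ for $a>0$, its mean is at most
\[
(C')^{1/4}\sqrt{\frac{s_0}n}+\sum_{k\ge1}\frac{C's_k^2}{n^2\kappa^3s_{k-1}^3}=\frac{(C')^{1/4}+8C'}{n\kappa}.\qedhere
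\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

Fix a platform and drop its subscript. Let $\ell=\log(2LT)$, $w_t=v_t/(1+\mu_t)$ and $s=\bx+\bp$. By \eqref{eq:gt} and \eqref{eq:const}, it suffices to show that
\begin{equation}\label{eq:goal}
\E\sum_{t:\ \mu_t\le\bar\mu}\Delta(w_t,b_t)=O\big(T^{3/5}\ell^{5/2}\big).
\end{equation}

\textbf{Step 1: all tests are accurate.} Consider the $k$th test started on the platform. Its bid $b$ and precision $\alpha$ are chosen before the competing bids of its first round are drawn. Likewise, whether a later round belongs to it is decided before that round's competing bids are drawn. Given $b$ and $\alpha$, its outcomes are therefore i.i.d., where we complete an unfinished test with independent draws.

By Hoeffding's inequality, $\hat x$ and $\hat p$ are both within $\alpha/2$ of their means, except with probability $4T^{-4}$. At most $T$ tests are started. So, except with probability $4T^{-3}$, every completed test in a cell with center $c$ satisfies
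\[
|\hat s-s(b)|\le\alpha,\qquad|\hat r-(c\bx(b)-\bp(b))|\le\alpha .
\]
Gaps are at most $2$, so the exceptional event contributes $O(1)$ to \eqref{eq:goal}. We work outside it from now on.

\textbf{Step 2: the accuracy of \textsc{Evaluate}.} Fix a cell with center $c$, and take $\phi$ from Lemma~\ref{lem:concave}. For $z\in\mathbb R$, let $z'$ be the nearest point of $[s(0),s(1)]$, and extend $\phi$ by $\phi(z)=\phi(z')-|z-z'|$. The extension is concave and $1$-Lipschitz. Its maximum is $u(c)$, and $\Delta(c,b)=u(c)-\phi(s(b))$.

Throughout \textsc{Evaluate}$(z,\gamma)$, either $b^-=0$ or $s(b^-)\le z+\alpha_0$. Indeed, an early stop identifies the sign of $s(b)-z$, and otherwise the last test has precision $\alpha_0$. In both cases $s(b^-)\le z'+\alpha_0$. Symmetrically, $s(b^+)\ge z'-\alpha_0$. At the end, $s(b^+)-s(b^-)\le2L(b^+-b^-)\le\alpha_0$, and hence
\begin{equation}\label{eq:loc}
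|s(b^-)-z'|\le2\alpha_0 .
\end{equation}
The returned number is within $2\alpha_0$ of $\phi(s(b^-))-|s(b^-)-z|$, which is within $4\alpha_0$ of $\phi(z)$. The total error is at most $6\alpha_0\le\gamma$.

\textbf{Step 3: the points examined by \textsc{Search}.} Call a change of $z_0$ or $z_4$ a \emph{cut}. If $z_0$ is moved, then $\phi(z_1)<\phi(z_i)-\gamma$ for some $i\in\{2,3\}$. By concavity, no maximizer of $\phi$ is removed. By the Lipschitz property, the interval had length greater than $\gamma$. The same holds if $z_4$ is moved.

If no cut is made, then $\phi(z_1)$ and $\phi(z_3)$ are at least $\phi(z_2)-5\gamma$. A maximizer lies within $2(z_2-z_1)$ of $z_2$, so concavity gives $u(c)\le\phi(z_2)+10\gamma$. Thus $u(c)-\phi(z_i)\le15\gamma$ for $i=1,2,3$, and $\gamma$ is then halved. It follows that every call \textsc{Evaluate}$(z,\gamma)$ satisfies
\begin{equation}\label{eq:30}
u(c)-\phi(z)\le30\gamma .
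\end{equation}
For $\gamma=1$ this holds because the interval has length at most $2$.

\textbf{Step 4: the loss within one cell.} A test $(b,\alpha)$ in the bisection has $|s(b)-z|\le4\alpha$. This is trivial for $\alpha=1$. For $\alpha<1$ it holds because the previous test, of precision $2\alpha$, did not cause a stop. By \eqref{eq:30} and $\gamma\le8\alpha$,
\[
\Delta(c,b)\le30\gamma+4\alpha\le244\alpha .
\]
The last test of a call obeys the same bound, by \eqref{eq:loc} and $\phi(z')\ge\phi(z)$. A test that has used $m$ visits has $m\le10\alpha^{-2}\log T$. So its gaps sum to at most $244m\alpha\le244\sqrt{10m\log T}$, whether or not it is finished.

A completed call takes at least $\gamma^{-2}$ visits. Hence $\gamma\ge T^{-1/2}$ in every completed call, and $\gamma\ge T^{-1/2}/2$ in every call. A cut multiplies the length of the interval by $3/4$, and by Step 3 it requires length greater than $T^{-1/2}$. So there are $O(\ell)$ cuts, $O(\ell)$ calls for each interval, and $O(\ell^2)$ tests per call. The cell therefore runs $O(\ell^4)$ tests. By the Cauchy--Schwarz inequality, if it is visited $n$ times, then
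\begin{equation}\label{eq:cell}
\sum_{\text{visits }t}\Delta(c,b_t)=O\big(\ell^{5/2}\sqrt n\big).
\end{equation}

\textbf{Step 5: summing over cells.} Let $I$ be a cell with endpoints $w^-<w^+$, center $c$ and length $\eta$. The function $w\mapsto\Delta(w,b)$ is convex and nonnegative. For $w\in I$ this gives
\[
\Delta(w,b)\le\Delta(w^-,b)+\Delta(w^+,b)=2\Delta(c,b)+\beta_I,\qquad\beta_I:=u(w^-)+u(w^+)-2u(c).
\]
The function $\chi(w)=\bx(\sigma(w))\in[0,1]$ is a subgradient of $u$. So it is nondecreasing, and $0\le\beta_I\le\frac\eta2(\chi(w^+)-\chi(w^-))$.

Distinct cells of length $\eta$ have disjoint interiors, so their $\beta_I$ sum to at most $\eta/2$. Each is visited at most $2T^{3/5}/\eta$ times. Only cells with $\eta\ge T^{-2/5}$ are split, so $O(\ell)$ lengths occur. The terms $\beta_I$ therefore contribute $O(T^{3/5}\ell)$ in total.

There are at most $2T^{1/5}$ initial cells. Each split uses at least $T^{4/5}$ visits, so at most $4T^{1/5}$ cells are ever created. By \eqref{eq:cell} and the Cauchy--Schwarz inequality, the terms $2\Delta(c,b_t)$ contribute $O(\ell^{5/2}\sqrt{T^{1/5}\cdot T})=O(T^{3/5}\ell^{5/2})$. This proves \eqref{eq:goal}. \qed

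\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Assouad's method \cite{Tsy}. In this section $C$ denotes absolute constants.

\textbf{Step 1: the instances.} Platforms are independent, and each has one competitor. All values have a fixed $C^\infty$ density $f$, supported in $[0.5,0.9]$, with $f\ge1$ on $[0.6,0.8]$. Let $\rho=\E[v^2]/16$.

Fix a $C^\infty$ function $\psi$, supported in $(-1,1)$, such that $|\psi|,|\psi'|,|\psi''|\le1/100$ and $\psi(y)=ay$ on $[-1/2,1/2]$ for some $a>0$. Let $m$ be $\lceil T^{1/3}\rceil$, $\lceil T^{1/5}\rceil$ or $\lceil T^{1/4}\rceil$ in cases (a), (b) and (c), respectively. Put
\[
h=\frac1{40m},\qquad c_i=0.15+(2i-1)h,\qquad\psi_i(b)=\psi\Big(\frac{b-c_i}h\Big)\qquad(i\in[m]).
\]
The intervals $I_i=(c_i-h,c_i+h)$ are disjoint and lie in $[0.15,0.2]$. For $\theta\in\{\pm1\}^{J\times m}$, define on $[0,1]$
\[
\Phi_j(b)=b+h^2\sum_i\theta_{j,i}\psi_i(b).
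\]
Then $\Phi_j'\in[0.99,1.01]$ and $|\Phi_j''|\le0.01$.

In cases (a) and (b), platform $j$ runs a first price auction, and the competing bid has distribution function $\Phi_j$. In case (c), the competing bid takes $2^m$ values, which we identify with vectors $d\in\{\pm1\}^m$. Its coordinates are independent, with $\E d_i=\theta_{j,i}h^2$. The format is $x(b,d)=b+\sum_id_i\psi_i(b)\in[0,1]$ and $p(b,d)=b\,x(b,d)$. In all three cases $\bx_j=\Phi_j$ and $\bp_j(b)=b\Phi_j(b)$.

\textbf{Step 2: checking the hypotheses.} (H2) holds with $L=3$. Let $r(b)=(w-b)\Phi_j(b)$. For $w\in[0,3]$ we have $r''\in[-3,-1]$, and for $w\ge3$ we have $r'>0$. So the best response is unique. It equals $1$ for $w\ge2$. For $w\in(0,2)$ it is interior, and it is smooth by the implicit function theorem. This proves (H3) and (H4).

For $w\in(0,2)$ we have $u_j''(w)=\Phi_j'(\sigma_j(w))^2/|r''(\sigma_j(w))|\ge1/4$. Hence, for $v\in[1/2,1]$ and $\mu\in[0,1/\rho]$,
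\begin{equation}\label{eq:sc}
\frac{\partial^2}{\partial\mu^2}\Big[(1+\mu)u_j\Big(\frac v{1+\mu}\Big)\Big]=\frac{v^2}{(1+\mu)^3}\,u_j''\Big(\frac v{1+\mu}\Big)\ge\lambda_0:=\frac1{16(1+1/\rho)^3}.
\end{equation}
Let $\bar u=\frac1J\sum_ju_j$. A change of variable gives
\[
\Gamma(\mu)=\mu\rho+(1+\mu)^2\int_0^1\bar u(w)f\big((1+\mu)w\big)\,dw .
\]
Since $0\le\bar u\le1$ on $[0,1]$, the first three derivatives of $\Gamma$ are bounded by $C$ on $[0,1/\rho]$. With \eqref{eq:sc}, this proves (H1).

We also have $|\bar u(w)-w^2/4|\le h^2$ on $[0,1]$. Replacing $\bar u(w)$ by $w^2/4$ turns $\Gamma$ into $\mu\rho+\E[v^2]/(4(1+\mu))$, whose derivative vanishes at $\mu=1$. So $|\Gamma'(1)|\le Ch^2$. Strong convexity now gives $|\mu^*-1|\le Ch^2$, and $\mu^*>0$ for large $T$.

\textbf{Step 3: from regret to errors in the bids.} Define
\[
\Psi(\mu)=\sum_{j,t}\Big[\mu\rho+(1+\mu)u_j\Big(\frac{v_{j,t}}{1+\mu}\Big)\Big].
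\]
Its derivative is $\rho JT$ minus the total expected payment of the bids $\sigma_j(v_{j,t}/(1+\mu))$. It has a minimizer $\hat\mu\in[0,1/\rho]$, with $\Psi'(\hat\mu)\ge0$ and $\hat\mu\Psi'(\hat\mu)=0$. The corresponding bids are feasible for $\OPT$ and earn $\Psi(\hat\mu)$. By \eqref{eq:sc},
\[
\OPT\ge\Psi(\hat\mu)\ge\Psi(1)-\frac{\Psi'(1)^2}{2\lambda_0JT}.
\]
The variable $\Psi'(1)$ is a sum of $JT$ independent terms in $[-1,1]$, and its mean is $JT\Gamma'(1)$. Therefore $\E[\OPT]\ge JT\Gamma(1)-C(1+JTh^4)$.

A strategy that meets the budget in expectation earns at most
\[
\rho JT+\E\sum_{j,t}\big(v_{j,t}\bx_j(b_{j,t})-2\bp_j(b_{j,t})\big)=JT\Gamma(1)-2\,\E\sum_{j,t}\Delta_j(v_{j,t}/2,b_{j,t}).
\]
Since $r''\le-1$, we conclude that
\begin{equation}\label{eq:lb}
\Reg\ge\E\sum_{j,t}\big(b_{j,t}-\sigma_j(v_{j,t}/2)\big)^2-C(1+JTh^4).
\end{equation}

\textbf{Step 4: each sign moves the best response.} Let $|v-4c_i|\le h$, and put $k=ah\theta_{j,i}$. On $[c_i-h/2,c_i+h/2]$ we have $\Phi_j(b)=b+k(b-c_i)$. For this affine function, the first-order condition at $w=v/2$ has the solution
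\[
b=\frac v4+\frac{kc_i}{2(1+k)} .
\]
The second term has the sign of $\theta_{j,i}$ and absolute value between $ah/14$ and $h/4$. So this solution lies in $[c_i-h/2,c_i+h/2]$, and by concavity it is $\sigma_j(v/2)$. The events $|v-4c_i|\le h$, for $i\in[m]$, are disjoint, and each has probability at least $2h$.

Let $\Prob_\theta$ be the law of all that the strategy observes. Let $\tau_{j,i}$ be the total variation distance between $\Prob_\theta$ and the law with $\theta_{j,i}$ flipped, averaged over uniform $\theta$.

Condition on $|v_{j,t}-4c_i|\le h$. This event is independent of the past, and the law of the values does not depend on $\theta$. The sign of $b_{j,t}-v_{j,t}/4$, with zero counted as positive, is then a test for $\theta_{j,i}$. Its average error probability is at least $(1-\tau_{j,i})/2$. Each error contributes at least $(ah/14)^2$ to the sum in \eqref{eq:lb}. Averaged over $\theta$, the expected sum is therefore at least
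\begin{equation}\label{eq:assouad}
Th\Big(\frac{ah}{14}\Big)^2\sum_{j,i}(1-\tau_{j,i}).
\end{equation}

\textbf{Step 5: bounding the information.} We bound the Kullback--Leibler divergence caused by flipping $\theta_{j,i}$, using the chain rule and $\mathrm{KL}\le\chi^2$.
\begin{itemize}
\item[(a)] The two densities are at least $0.99$. They differ only on $I_i$, and by at most $h/50$. The divergence is at most $Th^3$.
\item[(b)] A bid on platform $j$ reveals only whether it won. The two winning probabilities agree outside $I_i$. On $I_i$ they lie in $[0.15,0.2]$ and differ by at most $h^2/50$. So the divergence is at most $h^4\,\E_\theta\#\{t:b_{j,t}\in I_i\}$. Its average over $i$ is at most $Th^4/m$.
\item[(c)] Only the law of the coordinate $d_i$ changes, and its mean changes by $2h^2$. The divergence is at most $4Th^4/(1-h^4)$.
\end{itemize}
By the choice of $m$, in each case the divergence averaged over $i$ and $\theta$ is at most $1/2$. The inequalities of Pinsker and Jensen give $\frac1m\sum_i\tau_{j,i}\le1/2$ for every $j$. Since $mh=1/40$, \eqref{eq:lb} and \eqref{eq:assouad} show that some $\theta$ has
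\[
\Reg\ge\frac{a^2}{80\cdot14^2}\,JTh^2-C(1+JTh^4).
\]
In the three cases, $Th^2$ has order $T^{1/3}$, $T^{3/5}$ and $T^{1/2}$. As $h\to0$, the first term is at least twice the second for all $T\ge T_0$, uniformly in $J$. \qed

\end{document}
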